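# Search for Smart Evaders with Imperfectly Timed Swarms: The Optimal Cleaning Rate up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders of maximal speed $V_T$ start in a disk of radius $R_0$, and $n$ preprogrammed agents with line sensors of length $2r$ must detect all of them. We let the agents follow their paths exactly, but at an imprecise pace, between the nominal pace and twice that. For $n\ge5$ agents of nominal speed $V_s\ge V_T$, any concave bound on the accumulated timing error, and any deadline of at least $2rV_s/V_T^2$, we determine the largest searchable radius up to absolute constant factors.

Suppose in particular that the pace is known within a factor $1+\delta$, and that $V_s$ is a fixed multiple $\kappa>1$ of the area bound $V_{LB}=\pi R_0V_T/(nr)$. If $n$ and $V_s/V_T$ are large and $(\ln n)^2/n\le\delta\le1$, the optimal search time is

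$$\frac{R_0}{V_T}\exp\big(\Theta(\sqrt{\delta n})\big).$$

We also bound the communication needed to avoid this delay. For fixed $\delta$ and sufficiently large fixed $\kappa$, the number of messages needed to finish within $n^{O(1)}R_0/V_T$ is $n^2$, up to a factor $O(\ln^4n)$.

## I. Introduction

A basic task for a multi-agent system is to search a region so that no mobile target remains undetected, even one that knows the search plan. Swarms are attractive for this task because many slow and simple agents may replace a single fast one. This requires the agents to be in the right places at the same time, and it is natural to ask how much of the gain depends on their timing.

Barrier patrols go back to Koopman [1]. Cooperative sweeps of a corridor against smart targets were studied by Vincent and Rubin [2] and by Altshuler et al. [3]. McGee and Hedrick [4] treated evaders that start in a disk. Boergens [5] recently found optimal corridor patrols for one guard over a range of speeds, and Bressan [6] surveys a continuum model in which the cleaning effort is centrally allocated.

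Francos and Bruckstein [7] consider $n$ preprogrammed agents with line sensors. By balancing swept area against the growth of the evader region, they arrive at the velocity bound $V_{LB}=\pi R_0V_T/(nr)$. Their circular pincer process works above $2V_{LB}$, and their spiral process comes close to $V_{LB}$. Same-direction sweeps are compared with these in [8]. At any fixed multiple $\kappa>2$ of $V_{LB}$, the circular process takes time $O(R_0/V_T)$. Thus $n$ agents can be $n$ times slower than one, with no loss in the order of the search time. These results assume exact timing, and [7] proposes as future work a safety margin for agents that cannot hold a constant speed.

We show that, for large preprogrammed swarms, no margin and no other redesign can preserve this performance. Use units with $V_T=1$, and let $m=2rV_s$ be the area that one agent sweeps per unit time. We prove that an agent whose timing is uncertain by $\Delta$ has an effective cleaning rate of order

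$$m\,\frac{1+\ln(1+\Delta/m)}{1+\Delta/m}.\tag{1}$$

More precisely, let $n\ge5$, $V_s\ge V_T$ and $T\ge m$, and let the error bound $\Delta(t)$ be concave. The largest disk that can be searched by time $T$ then has area of order $n$ times the integral of (1), or $(nm)^2$ if that is smaller. A speed tolerance $\delta$ gives $\Delta(t)=\delta t$. The integral then grows like $(\ln T)^2$, which leads to the search time $\exp(\Theta(\sqrt{\delta n}))$ under the conditions in the abstract. The lower bound needs only constant, randomly chosen speed errors, while our processes tolerate errors that vary adversarially. These are scaling laws, and the constants we obtain are far too large for direct use in design.

Several ingredients have precedents. Survival arguments based on isoperimetry appear in [7] and in the study of lions and contamination [9]. Random delays were used to spread congestion by Leighton, Maggs and Rao [10]. Our recursive partition is nested dissection [11], searched in the last-in-first-out order associated with tree-depth [12]. Exploiting bounded clock ratios by waiting is a known technique in distributed computing [13], [14]. Our fence is a version of the crossover, or bowtie, patrol [1], [5], and tracks the wavefront as in [4], [7]. To our knowledge, the rate (1) and the resulting bounds on time and communication are new.

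Section II defines the model and proves a bound that holds for every preprogrammed process. Section III attains it up to a constant factor. Section IV treats speeds just above $V_{LB}$. Section V compares preprogrammed and communicating swarms, and Section VI concludes. Geometric lemmas are proved in the appendices.

## II. A Universal Bound on Cleaning Rate under Timing Errors

From now on $V_T=1$. Put $v=V_s/V_T\ge1$ and $m=2rv$, so that

$$V_s/V_{LB}=nm/(2\pi R_0).$$

The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

An evader is a 1-Lipschitz path that starts in the disk. It is detected when it touches a sensor. The *plan* of agent $i$ is a $v$-Lipschitz path $\gamma_i$ for the center of its sensor, together with a continuously varying sensor direction. Starting positions may be chosen freely. Sensors may overlap, as they do for agents flying at different heights.

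The agent executes its plan according to a *clock* $s_i$, a Lipschitz function with $s_i(0)=0$ and $1\le s_i'\le2$ almost everywhere. Its position at time $t$ is $\gamma_i(s_i(t))$. Every agent therefore runs at least at its nominal pace, and any loss comes from lack of coordination.

An *error profile* is a concave nondecreasing function $\Delta$ with $0\le\Delta(t)\le t$. A clock is *admissible* if $s_i(t)-t\le\Delta(t)$ for all $t$. Let $R^*(T)$ be the supremum of the radii for which some $n$ plans detect every evader by time $T$, for all admissible clocks. For a given $R_0$, let $T^*$ be the infimum of such times.

We say that the agents have *tolerance* $\delta\in(0,1]$ if the admissible clocks are instead those with $1\le s_i'\le1+\delta$. All our results for $\Delta(t)=\delta t$ also hold for this smaller class, because the lower bound then uses only clocks of constant rate.

Define

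$$g(t)=m+\Delta(t),\qquad N(T)=\int_0^T\frac{dt}{g(t)},\qquad L(T)=1+\ln\frac{g(T)}m .$$

Since $g(t)\le m+t$, the function $N$ is unbounded. Define $t_\nu$ by $N(t_\nu)=\nu$. The derivative of $L(t_\nu)$ with respect to $\nu$ is $\Delta'(t_\nu)$, which is nonincreasing and lies in $[0,1]$. Hence

$$\nu\mapsto L(t_\nu)\text{ is concave},\qquad L\le1+N,\qquad N(T)\ge\ln2\ \text{ for }T\ge m.\tag{2}$$

In particular, the integral of (1) over $[0,T]$ lies between $m^2NL/2$ and $m^2NL$. For $\Delta(t)=\delta t$,

$$N=\lambda/\delta,\qquad L=1+\lambda,\qquad\text{where }\lambda=\ln(1+\delta T/m).\tag{3}$$

The evader's strategy will be to remain in one square that is never crowded. Fix $T\ge m$. The *slots* are the intervals $[km,(k+1)m]$ with $0\le k\le\lceil T/m\rceil$. They cover $[0,T+m]$ and lie in $[0,3T]$. For an open square $Q$, let $Q^+$ be the concentric open square with three times its side. The *load* $Y_I(Q)$ is the number of sensor centers in $Q^+$, averaged over the slot $I$.

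**Lemma 1.** *Let $y\ge1$, and let $Q$ be a square of side $\ell=50ym$ inside the disk. If $Y_I(Q)\le y$ for every slot $I$, then some evader stays farther than $r$ from every sensor center until time $T$.*

The proof is in Appendix A. We apply the lemma to a grid of mesh $\ell\le R_0/4$. At least $\pi(R_0-\sqrt2\ell)^2/\ell^2\ge R_0^2/\ell^2$ of its squares lie in the disk, and each point belongs to at most nine squares $Q^+$.

**Theorem 1.** *Fix any $n$ plans and any $T\ge m$.*

*(a) If $2\pi R_0\ge nm(1+8/\sqrt v)$ and the clocks are exact, some evader is undetected at time $T$.*

*(b) Let $s_i(t)=t+\xi_i\Delta(t)$, where the $\xi_i$ are independent and uniform on $[0,1]$. If*

$$R_0\ge2500\,m\sqrt{nN(T)L(T)},$$

*then with probability at least $1-1/e$ some evader is undetected at time $T$.*

*Both statements remain true for disk sensors of radius $r$.*

*Proof.* Part (a) is the area bound of [7] with an explicit error term. It is proved in Appendix A.

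For (b), write $N=N(T)$ and $L=L(T)$, and take a grid of mesh $\ell=50Lm$. By (2), $L\le3N$, so $R_0\ge4\ell$. For each grid square put

$$z_Q(s)=\#\{i:\gamma_i(s)\in Q^+\},\qquad w(Q)=\int_0^{6T}\frac{z_Q(s)}{g(s)}\,ds .$$

These quantities depend only on the plans. We have $\sum_Qw(Q)\le9nN(6T)\le54nN$. Some square in the disk therefore satisfies

$$w(Q)\le\frac{54nN\ell^2}{R_0^2}\le\frac{54L}{2500}\le\frac{L}{6e^2}.\tag{4}$$

Fix this square, and let $\mu_I=\mathbb E\,Y_I$.

Consider a slot $I=[b,b+m]$. Then $\mu_I=\mathbb E\,z_Q(\sigma)$, where $\sigma=t+\xi\Delta(t)$ and the variables $t\in I$ and $\xi\in[0,1]$ are independent and uniform. Conditioning on $\xi$ shows that the density of $\sigma$ is at most $1/m$. Conditioning on $t$ shows that it is at most $1/\Delta(b)$. It is thus at most $2/g(b)$. By concavity,

$$g(\sigma)\le g(2b+2m)\le3m+2\Delta(b)\le3g(b).$$

The density at $s$ is therefore at most $6/g(s)$, and (4) gives

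$$\mu_I\le6w(Q)\le e^{-2}L.\tag{5}$$

Since $s_i'\ge1$, an agent spends no more real time in $Q^+$ than its plan prescribes. Using $g(6T)\le6g(T)=6me^{L-1}$, we get

$$\sum_I\mu_I\le\frac1m\int_0^{6T}z_Q(s)\,ds\le\frac{g(6T)}m\,w(Q)\le e^{L-3}L.\tag{6}$$

Each $Y_I$ is a sum of independent variables in $[0,1]$, one for each agent. Chernoff's bound for such sums states that $\Pr(Y_I\ge L)\le(e\mu_I/L)^L$. By (5), this is at most $e^{2-L}\mu_I/L$. By (6), the sum over all slots is at most $1/e$. Lemma 1 with $y=L$ completes the proof. ∎

## III. Multiple Agents with Linear Sensors: the Nested Sweep Process

We first construct teams that need no common timing at all. We then use the available timing to move these teams across the region.

A *routine* is a periodic plan. An agent is *on station* while it executes its routine, in any phase and with any clock. A *trap* for a closed set $P$, with *delay* $\tau$, is a family of routines with the following property. Whenever all its agents are on station throughout $[t,t+\tau]$, every evader that is in $P$ at time $t$ is detected by time $t+\tau$.

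Put $a=m/128$. A *cell* is a closed square of side $a$, and a *$j$-block* is a closed square of side $ja$.

**Lemma 2.** *A cell has a trap with at most five agents and delay $2a$. Its agents stay within $3a$ of the center of the cell.*

The proof is in Appendix B. Covering a $j$-block with such traps would take of order $j^2$ agents. Of order $j$ agents are enough, if they run at widely separated frequencies like the wheels of an odometer.

**Lemma 3.** *Let $j\ge1$ be a power of two, and let $\beta=400$. A $j$-block has a trap with at most $60j$ agents and delay $\tau_j=me^{\beta(j-1)}$. Its agents stay within $3a$ of the block.*

*Proof.* The case $j=1$ is Lemma 2, so let $j=2^d\ge2$. For $0\le i<d$, divide the block into $4^i$ equal *boxes of level $i$*. The *frame* of a box consists of its boundary and its two midlines. Cover each frame by the cells centered at its points in the lattice of mesh $a$. This takes at most $6j2^{-i}$ cells. At level $d-1$ these cells cover the whole box.

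Assign to level $i$ a crew of at most $30j2^{-i}$ agents, enough to trap the cells of one frame. The crews have at most $60j$ agents in total. Each member of crew $i$ has a fixed role in the frame, and hence one *post* in each of the $4^i$ boxes. Crew 0 runs its cell routines permanently.

Number the other agents $u=1,\dots,h$ in order of level, and let $P_u$ be the number of posts of agent $u$. Define

$$D_h=8ja,\qquad D_u=16P_{u+1}D_{u+1}.$$

Agent $u$ visits its posts cyclically. At each post it runs its cell routine for $D_u$ units of its own clock. It then takes $D_u$ units to reach the next post, which is possible because the distance is at most $\sqrt2ja+6a\le D_u$.

Every real interval of length $4P_uD_u$ contains a complete stay of agent $u$ at any prescribed post. The stay lasts at least $D_u/2$. Removing its last $2a$ units leaves a *trimmed stay* of length at least $D_u/4$, which equals $4P_{u+1}D_{u+1}$ when $u<h$. Thus every trimmed stay of agent $u$ contains a stay of agent $u+1$ at any prescribed post.

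Moreover,

$$\log_2\prod_u16P_u\le\sum_{i\ge1}30j2^{-i}(4+2i)=240j .$$

Consequently, if there are agents outside crew 0,

$$2a+4P_1D_1\le2a+2ja\,2^{240j}\le\tau_j .$$

Suppose an evader is in the block at time $t$ and is undetected at time $t+\tau_j$. During $I_0=[t,t+\tau_j-2a]$ it avoids the cells of the level 0 frame, so it remains in the block.

Assume that $i<d-1$ and that, during an interval $I_i$, the evader lies in a box of level $i$ and avoids the cells of its frame. By continuity it remains in one box of level $i+1$. Inside $I_i$, choose successively nested trimmed stays of the members of crew $i+1$ at their posts in that box. Let $I_{i+1}$ be the last of these stays. From any time in $I_{i+1}$, the whole crew remains at these posts for at least $2a$. By Lemma 2, the evader avoids the cells of the new frame during $I_{i+1}$.

At level $d-1$ the cells cover the box, which is a contradiction. ∎

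To move the traps, call $[t_k,t_{k+1}]$ *round $k$*. Since $t_{k+1}-t_k\ge g(t_k)$, every admissible clock satisfies

$$t_k\le s_i(t_k)\le t_{k+1}.\tag{7}$$

An agent whose plan prescribes a routine for the clock readings $[t_k,t_{k+3}]$ is therefore on station during rounds $k$ and $k+1$. We say that a $j$-block is *closed* in round $k$ if its trap is on station during these two rounds and round $k+1$ lasts at least $\tau_j$. An evader that is undetected at time $t_{k+2}$ avoids such a block throughout round $k$.

Let $S$ be a square made of $q\times q$ such blocks, with rows numbered $0,\dots,q-1$ from the bottom. A *row sweep* of $S$ starting in round $k_0$ closes, in round $k_0+i$, row $i$ and all blocks of $S$ that touch $\partial S$.

**Lemma 4.** *An evader that is undetected at time $t_{k_0+q+1}$ is outside $S$ throughout the $q$ rounds of the row sweep.*

*Proof.* It cannot touch $\partial S$ during these rounds, so it is always inside or always outside. If it is inside, induction shows that it is strictly above row $i$ throughout round $k_0+i$. This is impossible for $i=q-1$. ∎

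**Theorem 2.** *For $n\ge5$, $v\ge1$, every error profile and every $T\ge m$,*

$$c\le\frac{R^*(T)}{m\min\{n,\sqrt{nN(T)L(T)}\}}\le C .$$

*Proof.* The upper bound follows from Theorem 1.

For the lower bound, first suppose that $n<480$ or $N<8$. By (2), the minimum is then at most $22\sqrt n$. An array of $\lfloor\sqrt{n/5}\rfloor^2$ cell traps covers a disk of radius $cm\sqrt n$ and finishes by time $2a\le T$.

Now let $n\ge480$ and $N\ge8$. Let $j$ be the largest power of two that does not exceed $\min\{n/480,\ 1+(L-1)/(2\beta)\}$, and put

$$q=\Big\lfloor\min\Big\{\frac N4,\frac n{480j}\Big\}\Big\rfloor,\qquad k_0=\lceil N/2\rceil .$$

Then $q\ge1$, $480qj\le n$, $k_0+q+1\le N$ and $qj\ge c\min\{n,NL\}$. The concavity in (2) gives $\ln(g(t_{k_0})/m)\ge(L-1)/2$. Every round from $k_0$ on therefore lasts at least $\tau_j$.

One row sweep needs at most $8q$ teams of $60j$ agents. At most $4q$ teams trap the boundary blocks permanently, from time 0. Four shifts of $q$ teams, which start in the first four rows, serve the rows in turn. The shift that closes a row in round $k$ moves up four rows during the readings $[t_{k+3},t_{k+4}]$. This is possible because each agent travels at most $12ja\le\tau_j$.

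An evader that starts in $S$ cannot reach $\partial S$ before the row sweep without being detected by time $t_{k_0+1}$. By Lemma 4, every evader that starts in $S$ is detected by time $t_{k_0+q+1}\le T$.

Run $\lfloor\sqrt{n/(480qj)}\rfloor^2$ row sweeps simultaneously in a square array. With $c_0=1/12000$, the array contains a disk of radius

$$c_0\,m\sqrt{nqj}.\tag{8}$$

The lower bound on $qj$ completes the proof. ∎

**Corollary 1.** *Let the agents have tolerance $\delta$, and let $Cm\sqrt n\le R_0\le cmn$. With $x=\delta R_0^2/(nm^2)$,*

$$\ln(1+\delta T^*/m)=\Theta\big(\min\{x,\sqrt x\}\big).$$

*Proof.* By Theorem 2, the assumptions give $T^*\ge m$ and $N(T^*)L(T^*)=\Theta(R_0^2/(nm^2))$. By (3), this says that $\lambda(1+\lambda)=\Theta(x)$. ∎

## IV. Multiple Agents with Linear Sensors: the Fenced Sweep Process

The nested process needs a large constant multiple of $V_{LB}$. To work at every multiple above one, we put most agents on an efficient fence. The remaining agents clear a small square at its edge, after which the fence is rerouted.

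Given a segment with a designated outer side, use coordinates in which it is $[0,f]\times\{0\}$ and the outer side is above it. Its *rectangle* is $[0,f]\times[-3r,3r]$.

**Lemma 5.** *Let $0<\varepsilon<1$ and $K\ge1$, and let $v$ be sufficiently large in terms of $\varepsilon$ and $K$. Every segment of length at most $(1-\varepsilon)m$ has a routine for one agent with these properties.*

*(i) It is a trap with delay $8r$ for the disks of radius $Kr$ about both endpoints.*

*(ii) While the agent is on station, no evader can pass undetected, within the rectangle, from its bottom side to its top side.*

The proof is in Appendix C.

**Theorem 3.** *For every $\kappa>1$ there are $c_\kappa,C_\kappa>0$ with the following property. If $V_s=\kappa V_{LB}$, both $n$ and $v$ are at least $C_\kappa$, and the tolerance satisfies $(\ln n)^2/n\le\delta\le1$, then*

$$R_0\,e^{c_\kappa\sqrt{\delta n}}\le T^*\le R_0\,e^{C_\kappa\sqrt{\delta n}} .$$

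For fixed $\kappa<1$ and large $v$, the search is impossible by Theorem 1(a). In this regime, timing errors therefore leave the critical velocity unchanged to leading order.

*Proof.* We have $R_0=nm/(2\pi\kappa)$, so (3) gives

$$\frac T{R_0}=2\pi\kappa\,\frac{e^\lambda-1}{\delta n}.\tag{9}$$

If a search succeeds by a time $T\ge m$, Theorem 1(b) gives $\lambda(1+\lambda)\ge\delta n/(5000\pi\kappa)^2$. Since $\delta n$ is large, this excludes $T=m$, and hence also smaller times. It also gives $\lambda\ge c_\kappa\sqrt{\delta n}$, and the lower bound follows from (9). We now construct a process that attains the upper bound.

*Geometry.* Choose $\varepsilon<1/2$ with $1+\varepsilon<\kappa(1-\varepsilon)^2$. Let $\Omega_0$ be a concentric regular polygon that contains the disk in its interior and has perimeter at most $(1+\varepsilon)2\pi R_0$. Take a grid of mesh $\eta R_0$, where $\eta$ is small and depends only on $\kappa$. List the squares $S_1,\dots,S_M$ that meet the interior of $\Omega_0$ row by row from the bottom, and from left to right within each row. Put

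$$\Omega_p=\bigcup_{l>p}(\Omega_0\cap S_l),\qquad\text{so that }\Omega_M=\emptyset .$$

The boundaries of the pieces $\Omega_0\cap S_l$ form a plane graph $G$. Up to scale, it depends only on $\kappa$. Each edge belongs to $\partial\Omega_p$ for an interval of values of $p$, always with the same outer side.

In the interior of $\Omega_0$, the boundary $\partial\Omega_p$ consists of horizontal edges and at most one vertical edge. Projecting the horizontal edges downward maps them injectively, apart from endpoints, onto discarded parts of $\partial\Omega_0$ that are at least as long. Hence

$$|\partial\Omega_p|\le(1+\varepsilon)2\pi R_0+\eta R_0.\tag{10}$$

Consecutive boundaries differ only along one piece, whose perimeter is at most $4\eta R_0$.

Divide each edge $e$ into $\lceil|e|/((1-\varepsilon)m)\rceil$ equal segments. For large $n$ these have length at least $m/4$. Segments with a common endpoint meet at an angle bounded below in terms of $\kappa$, and other pairs are at distance at least $c_\kappa m$. We can therefore fix $K=K(\kappa)$ so that, for large $v$, the following holds.

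> (∗) A point within $3r$ of a segment, and farther than $Kr$ from its endpoints, lies in its rectangle and is farther than $3r$ from every other segment.

*Schedule.* Let $j$ be the least power of two with $j\ge\sqrt{\delta n}$, and put

$$q=\Big\lceil\frac{3\eta R_0}{ja}\Big\rceil,\qquad k_0=\lceil\beta j/\delta\rceil .$$

For large $n$ we have $q\ge4$ and $qj\le768\eta R_0/m$. Since $g(t_k)=me^{\delta k}$ and $j\ge\ln n$, every round from $k_0$ on lasts at least $\max\{\tau_j,10mn\}$. One round is thus enough to travel between any two positions used below.

Starting in round $k_0$, run $M$ phases of $q$ rounds each. In phase $p$, patrol every segment of $\partial\Omega_{p-1}$ with the routine of Lemma 5. In the same phase, perform a row sweep of the square of side $qja$ concentric with $S_p$. The segments of $\partial\Omega_0$ are patrolled from time 0.

*Number of agents.* A routine that is needed in rounds $k,\dots,k'$ is prescribed for the readings $[t_k,t_{k'+3}]$. One further round is reserved for travel to the agent's next task. When these intervals are assigned greedily in order of their starting points, the number of agents used is their maximal overlap.

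Overlapping tasks belong to four consecutive rounds, and hence to at most two consecutive boundaries. Each round closes at most $5q$ blocks. By (10), the number of agents is at most

$$\frac{(1+\varepsilon)2\pi R_0+5\eta R_0}{(1-\varepsilon)m}+|E(G)|+1200qj\le(1-\varepsilon)n+C\eta n+|E(G)| .$$

This is at most $n$ if $\eta$ is chosen small and then $n$ is large.

*Detection.* Suppose an evader is undetected at $T=t_{k_0+Mq+1}$. Let $\Omega(t)$ be $\Omega_0$ initially, and let it change to $\Omega_p$ at the end of phase $p$. Let $\phi(t)$ be the evader's signed distance to $\partial\Omega(t)$, negative inside and truncated to $[-3r,3r]$. Put $\phi=3r$ when $\Omega(t)$ is empty.

By Lemma 4, at the end of phase $p$ the evader is farther than $\eta R_0>3r$ from $S_p$. Thus $\phi$ is continuous. It starts at $-3r$ and ends at $3r$. There is therefore an interval $[t',t'']$ in which it passes from $-3r$ to $3r$, with $|\phi|<3r$ in the interior.

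During $(t',t'')$ the evader is within $3r$ of a segment of $\partial\Omega(t)$. By Lemma 5(i), it is farther than $Kr$ from the endpoints of that segment. By (∗), the segment is unique, the evader lies in its rectangle, and $\phi$ is the evader's height there. The segment cannot change, because the evader moves continuously and is far from the affected segments whenever $\Omega(t)$ changes. So the evader crosses one patrolled rectangle from bottom to top, contradicting Lemma 5(ii).

*Time.* We have $\delta q\le C\delta n/j\le C\sqrt{\delta n}$. Hence $\lambda=\delta(k_0+Mq+1)\le C_\kappa\sqrt{\delta n}$, and (9) gives the upper bound. ∎

## V. Comparative Analysis of Preprogrammed and Communicating Swarms

In the pincer processes of [7], agents reverse direction when they meet. With exact clocks this is the same as reversing at a preset time. With inexact clocks, a meeting carries information. We now determine how much information of this kind a fast search needs.

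In a *feedback process*, a *message* replaces the remaining plan of one agent. Its time, its recipient and the new plan may depend, in any measurable way, on the entire history of all clocks up to that time. This covers radio messages of arbitrary content, external time signals, and meetings, which count as one message for each participant. For the lower bound we consider a single evader that is never detected, so detections provide no further information.

**Theorem 4.** *Let the agents have tolerance $\delta$.*

*(a) If a feedback process always detects all evaders by time $T\ge m$, using at most $B$ messages, then*

$$n+B\ge c\,\frac{\delta R_0^2}{m^2\ln^4(2+T/m)} .$$

*(b) If $m\sqrt n\le R_0\le cmn$, there is a feedback process with $T\le CR_0^2/(nm)$ and $B\le C\delta R_0^2/m^2$. Its only messages are readings of the first agent's clock, delivered instantly.*

*Proof of (a).* We may assume that no messages are sent after time $T$. The messages divide the motions of the agents into at most $n+B$ *epochs*. During an epoch $e$ that begins at time $\sigma_e$, its agent $i$ is at $\gamma_e(s_i(t)-s_i(\sigma_e))$. The plan $\gamma_e$ is fixed at time $\sigma_e$ and describes the motion that would follow if no further message arrived.

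Constant speed errors could be learned, so we use errors at all time scales. Put $\Lambda=1+\lceil\log_2(3T/m)\rceil$. For each agent $i$ and each dyadic interval $J=[l2^km,(l+1)2^km)$ with $0\le k<\Lambda$, take an independent variable $\xi_{i,J}$, uniform on $[0,1]$. Set

$$s_i'(t)=1+\frac\delta\Lambda\sum_{J\ni t}\xi_{i,J}.$$

Let $\mathcal F_u$ be generated by the variables whose intervals start before $u$. It determines the execution through time $u$.

Suppose that $R_0\ge2100\Lambda^2m\sqrt{(n+B)/\delta}$. We show that the process fails for some clocks, which proves (a). Take a grid of mesh $\ell=100\Lambda^2m$, and define the random weights

$$w_e(Q)=\int_0^{6T}\frac{\mathbf 1[\gamma_e(x)\in Q^+]}{m+x}\,dx,\qquad w(Q)=\sum_ew_e(Q).$$

In every execution, $\sum_Qw(Q)\le9(n+B)\Lambda$. Thus at least half of the grid squares in the disk satisfy

$$w(Q)\le\frac{18(n+B)\Lambda\ell^2}{R_0^2}\le\frac{\delta\Lambda}{23}.\tag{11}$$

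Fix a square $Q$, a time $t\le3T$ and $0\le k<\Lambda$. Put $u=t-2^{k+1}m$. Let $\mathcal E_k$ be the set of epochs that are current at time $u$ and began after $t-2^{k+2}m$. It is empty if $u<0$. Let $Z_k(t)$ count the epochs $e\in\mathcal E_k$ for which

$$\gamma_e\big(s_i(t)-s_i(\sigma_e)\big)\in Q^+,$$

whether or not $e$ is still current at time $t$.

Given $\mathcal F_u$, these events are independent, since they concern different agents. The interval $[u,t]$ contains a dyadic interval of length $2^km$. The conditional density of $x=s_i(t)-s_i(\sigma_e)$ is therefore at most $\Lambda/(\delta2^km)$. Also $m+x\le9\cdot2^km$. It follows that

$$\mu_k(t):=\mathbb E[Z_k(t)\mid\mathcal F_u]\le\frac{9\Lambda}\delta\sum_{e\in\mathcal E_k}w_e(Q).$$

The sets $\mathcal E_k$ are disjoint, so $\sum_k\mu_k(t)\le9\Lambda w(Q)/\delta$. Conditional independence also gives $\mathbb E[e^{Z_k(t)}\mid\mathcal F_u]\le e^{2\mu_k(t)}$, and hence

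$$\mathbb E\exp\big(Z_k(t)-2\mu_k(t)\big)\le1.\tag{12}$$

Every agent in $Q^+$ whose current epoch is at least $2m$ old is counted in some $Z_k(t)$. Younger epochs have $x<4m$, so they contribute at most $5w(Q)$ to the load of any slot. Average (12) over $k$ and over $t$ in a slot $I$. Jensen's inequality gives

$$\mathbb E\exp\Big(\frac{Y_I(Q)-23\Lambda w(Q)/\delta}{\Lambda}\Big)\le1 .$$

There are at most $2^{\Lambda-1}$ slots. By Markov's inequality, the statement

$$Y_I(Q)\le23\Lambda w(Q)/\delta+\Lambda^2\quad\text{for every slot }I\tag{13}$$

fails with probability at most $2^{\Lambda-1}e^{-\Lambda}<1/2$.

In some execution, therefore, (13) holds for more than half of the squares in the disk. One of them also satisfies (11), so all its loads are at most $2\Lambda^2$. Lemma 1 with $y=2\Lambda^2$ gives an undetected evader.

*Proof of (b).* Use the array of row sweeps from Theorem 2, with $j=1$, $k_0=0$ and $q=\lceil R_0^2/(c_0^2nm^2)\rceil$. The assumptions give $480q\le n$ and $q\le CR_0^2/(nm^2)$. By (8), the array covers the disk.

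Redefine $t_k$ by $s_1(t_k)=4km$, so that each round lasts at least $2m\ge\tau_1$. Agent 1 sends its reading to all others whenever it is a positive multiple of $m/\delta$. Each agent estimates $s_1$ by adding its own elapsed time to the last reading, which is initially 0. The error is at most $m$.

An agent that closes a row in round $k$ departs when its estimate first reaches or exceeds $4(k+3)m$. This happens after $t_{k+2}$ and no later than the moment when $s_1=(4k+13)m$. Its journey takes at most $12a<m$, so it arrives before $t_{k+4}$. All blocks are thus closed in the required rounds. The search ends by time $4(q+1)m$, after at most $4(q+1)\delta n$ messages. ∎

To compare the cases, fix $\delta$, let $V_s=\kappa V_{LB}$ with $\kappa$ a sufficiently large constant, and let $n$ grow. Theorem 2, Corollary 1 and Theorem 4 give the following.

| Clocks | Messages | Optimal search time |
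|---|---|---|
| Exact | None | $\Theta(R_0)$ |
| Tolerance $\delta$ | None | $R_0\exp(\Theta(\sqrt{\delta n}))$ |
| Tolerance $\delta$ | $o(\delta n^2/\ln^4n)$ | Exceeds $R_0n^A$ for every fixed $A$ |
| Tolerance $\delta$ | $C\delta n^2$ | $\Theta(R_0)$ |

The loss can also be expressed as a speed. By Theorem 1 and (3), a preprogrammed swarm of $n\ge2$ agents with tolerance $\delta$ that finishes within $R_0n^A$ needs

$$V_s\ge c_A\,V_{LB}\,\frac{\sqrt{\delta n}}{\ln n}.$$

Under such a deadline and a fixed tolerance, the required speed falls no faster than $\ln n/\sqrt n$, compared with $1/n$ for exact clocks.

## VI. Conclusions and Future Research Directions

We determined, up to absolute constants, the radius that a preprogrammed swarm can search under a concave bound on its timing errors. Errors of order $m$ or less cost only a constant factor. Larger errors reduce the cleaning rate according to (1). For large swarms of fast agents with a fixed speed tolerance, the critical velocity remains $V_{LB}$ to leading order, but the search time at any fixed larger multiple of it is stretched exponential in $n$. A gain proportional to the number of agents, under a polynomial deadline, therefore requires repeated synchronization.

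Several questions remain open. We do not know the exact constant in the exponent of Theorem 3, or whether the logarithmic factor in Theorem 4(a) can be removed for searches of optimal duration. It would also be useful to find the analogue of (1) for agents that drift away from their planned paths.

## Appendix A

We use two standard facts. The Brunn–Minkowski inequality states that $|A+A'|^{1/2}\ge|A|^{1/2}+|A'|^{1/2}$ for nonempty open planar sets. The $\rho$-neighborhood of a curve of length $l$ has area at most $2\rho l+\pi\rho^2$.

*Proof of Lemma 1.* Divide time into steps of length $r$. Let $W_k$ be the closed $2r$-neighborhood of the paths of the sensor centers during step $k$. With $\theta=r/(\sqrt2\ell)$, define the open sets

$$E_0=Q,\qquad E_{k+1}=\big((1-\theta)E_k+\theta Q\big)\setminus W_k\subset Q .$$

Every point of $E_{k+1}$ is within $r$ of a point of $E_k$. The segment joining them is farther than $r$ from all sensor centers throughout the step. It is therefore enough to show that $E_k\ne\emptyset$ for $k\le\lceil T/r\rceil$. These steps are covered by the slots.

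In one step an agent travels at most $2vr=m$. It contributes area at most $4rm+4\pi r^2\le11rm$ to $W_k$. If its contribution meets $Q$, the agent is in $Q^+$ throughout the step. Any $p$ consecutive steps are covered by at most $pr/m+2$ slots, so the total area removed during them is at most

$$11ym(pr+2m)=0.22\,\ell(pr+2m).$$

Let $A_k=|E_k|$. Before the removal, the area does not decrease. If $\ell^2/16\le A_k\le9\ell^2/16$, Brunn–Minkowski shows that it increases by at least

$$2\theta\sqrt{A_k}\,(\ell-\sqrt{A_k})\ge\tfrac38\theta\ell^2\ge r\ell/4 .$$

Suppose the area falls below $\ell^2/16$. Consider the $p$ steps from its last earlier value above $9\ell^2/16$ to its first value below $\ell^2/16$. Over these steps the area changes by at least

$$(p-1)r\ell/4-0.22\,\ell(pr+2m)\ge-m\ell>-\ell^2/2 .$$

This is a contradiction. ∎

*Proof of Theorem 1(a).* Use steps of length $h=r/\sqrt v$, and let $E_0$ be the open disk. Obtain $E_{k+1}$ from the open $h$-neighborhood of $E_k$ by removing the closed $(r+h)$-neighborhoods of the agents' paths during the step. As above, every point of $E_k$ can be reached undetected. Each step removes area at most

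$$n\big(2(r+h)vh+\pi(r+h)^2\big)\le nmh(1+8/\sqrt v)\le2\pi R_0h .$$

If $|E_k|\ge\pi R_0^2$, its neighborhood has area at least $\pi(R_0+h)^2$. Hence $|E_k|\ge\pi R_0^2$ for all $k$. ∎

## Appendix B

We first describe a *tour* of the square $[-b,b]^2$, where $4b+r\le m/2$. The agent holds its sensor vertical. It traverses the lanes at heights $y_k=-b+kr$, for $0\le k\le\lceil2b/r\rceil$, in alternating directions at nominal speed $v$, and then returns to its starting point. The length of the tour is at most

$$4b^2/r+10b+2r.\tag{14}$$

The tour detects every evader that stays in the square throughout it. Indeed, on each lane there is a moment when the agent and the evader have the same abscissa. An undetected evader is then more than $r$ above the lane or more than $r$ below it. It is above the first lane and below the last. For some $k$, it therefore descends from above $y_k+r$ to below $y_{k+1}-r=y_k$. The available time is at most $(4b+r)/v\le r$, so this is impossible.

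*Proof of Lemma 2.* If $v\ge128$, one agent repeats the tour with $b=a$, concentric with the cell. Here $r\le a/2$, and by (14) a tour takes at most $a/16+11a/128<a/4$. Every interval of length $a/2$ thus contains a complete tour. An evader that starts this interval in the cell cannot leave $[-a,a]^2$ during it, and is detected.

If $v<128$, then $a<2r$. Four agents hold their sensors along the four sides of the cell. A fifth moves a vertical sensor back and forth between the vertical sides, with period $2a/v\le2a$. An evader in the cell cannot leave undetected, and it meets the moving sensor within one period. ∎

## Appendix C

*Proof of Lemma 5.* Measure time by the agent's clock. The evader's speed in this time is still at most 1. The routine consists of half-periods of length $2r$, run in alternating directions with the sensor vertical.

In each half-period the agent first crosses from one end of the segment to the other, with horizontal speed $\sqrt{v^2-1}$. At time $u$ into the crossing its center has height $u-r$, so its sensor covers the heights $[u-2r,u]$. For large $v$, the crossing takes at most $(2-\varepsilon)r$.

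The agent then performs the tour of Appendix B about the endpoint it has reached, with $b=(K+8)r$, and moves to height $-r$ at that endpoint. By (14), this takes $O(K^2r/v)$, which is at most $\varepsilon r$ for large $v$. It waits for the rest of the half-period.

Every interval of length $8r$ contains a complete tour about each endpoint. An evader that starts within $Kr$ of that endpoint stays in the toured square during this interval. This proves (i).

For (ii), suppose an undetected evader starts a half-period at height at most 0. Its height is at most $2r$ throughout that half-period, so it cannot reach the top side. If it remains in the rectangle, it has the agent's abscissa at some time $u$ of the crossing. Its height is then at most $u$, and it must be below $u-2r$ to avoid the sensor. It therefore ends the half-period below height 0.

An evader on the bottom side has height at most $-r$ until the next half-period begins. By induction, it cannot reach the top side undetected without leaving the rectangle. ∎

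## References

[1] B. O. Koopman, *Search and Screening: General Principles with Historical Applications*. Pergamon Press, 1980.

[2] P. Vincent and I. Rubin, "A framework and analysis for cooperative search using UAV swarms," *Proc. ACM Symposium on Applied Computing*, 2004.

[3] Y. Altshuler, V. Yanovsky, I. A. Wagner and A. M. Bruckstein, "Efficient cooperative search of smart targets using UAV swarms," *Robotica*, vol. 26, 2008.

[4] T. G. McGee and J. K. Hedrick, "Guaranteed strategies to search for mobile evaders in the plane," *Proc. American Control Conference*, 2006.

[5] K. M. Boergens, "Optimal patrol widths in the infinite-corridor barrier-guarding game," arXiv:2611.26140, 2026.

[6] A. Bressan, "Results and open questions on the boundary control of moving sets," arXiv:2502.06050, 2025.

[7] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with swarms of sweeping agents," arXiv:2005.01011, 2020.

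[8] R. M. Francos and A. M. Bruckstein, "Pincer-based vs. same-direction strategies of search for smart evaders by swarms of agents," arXiv:2104.06940, 2021.

[9] H. Adams, L. Gibson and J. Pfaffinger, "Lions and contamination, triangular grids, and Cheeger constants," arXiv:2012.06702, 2020.

[10] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[11] A. George, "Nested dissection of a regular finite element mesh," *SIAM Journal on Numerical Analysis*, vol. 10, 1973.

[12] A. C. Giannopoulou, P. Hunter and D. M. Thilikos, "LIFO-search: a min–max theorem and a searching game for cycle-rank and tree-depth," *Discrete Applied Mathematics*, vol. 160, 2012.

[13] P. M. B. Vitányi, "Distributed elections in an Archimedean ring of processors," *Proc. ACM Symposium on Theory of Computing*, 1984.

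[14] H. Attiya and M. Mavronicolas, "Efficiency of semisynchronous versus asynchronous networks," *Mathematical Systems Theory*, vol. 27, 1994.
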